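\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hh}{\hat h}
\newcommand{\hb}{\bar h}
\newcommand{\lb}{\bar\ell}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}

\title{An exact noise kernel locates the stochastic edge of stability\\ for independent and reshuffled minibatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch noise can make SGD diverge at learning rates where gradient descent converges. Agarwala and Pennington located this \emph{stochastic edge of stability} with a scalar $\K$, the noise kernel norm. Their theorem neglects correlations between eigenmodes of the Neural Tangent Kernel and requires independent batches. We remove the first hypothesis with an explicit kernel whose norm $\K_*$ decides stability for every dataset, batch size and heavy ball momentum. On $D$ datapoints we prove $\K\le\K_*\le\frac12(1+\sqrt D)\K$, and the factor is attained. We then treat random reshuffling. At fixed batch size, for large datasets in a kernel regime and in a homogeneous regime, we prove that reshuffled SGD without momentum also loses stability at $\K_*=1$. Divergence above the edge needs a lower bound on the smallest kernel eigenvalue. Examples show that the two edges can differ, in either direction, without such hypotheses.
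\end{abstract}

\section{Introduction}

How large a learning rate can gradient-based training tolerate? With full batches the local answer is $2/\lambda_{\max}$, and neural networks spend much of training near this boundary \cite{cohen}. Minibatches create an earlier boundary, where the mean of the iterates still converges but their second moment does not.

Agarwala and Pennington \cite{AP} call this the stochastic edge of stability (S-EOS). Their Theorem 2.1 says that a linearized model is stable exactly when a deterministic condition holds and the noise kernel norm satisfies $\K<1$. It has two hypotheses. The diagonal of the residual covariance, in the eigenbasis of the Neural Tangent Kernel (NTK), must evolve on its own. Also, the batches at different steps must be independent. The first hypothesis is an approximation, and their simulations show that it can fail. The second fails whenever training proceeds in shuffled epochs.

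For independent batches, exact weight space criteria are known \cite{DB,jain,MY,MM}. Sharma et al.\ \cite{sharma} recently obtained an exact split into a mean condition and a noise condition for Nesterov momentum applied to blocks of steps. For momentum, explicit criteria are available when the dynamics depend only on the spectrum \cite{VKY,wang}, and through a reduction to plain SGD in a noise-dominated regime \cite{andreyev}. These works do not bound the error of $\K$.

Less is known about reshuffling. Convergence guarantees restrict the learning rate through the worst smoothness constant of a component or a batch \cite{MKR,CLD}, with a recent extension up to twice its inverse \cite{liu}. In this range no single step expands the error, whereas near the S-EOS some steps typically do. Lok et al.\ \cite{lok} analyze the mean iterates for least squares. The matrix inequality proposed in \cite{RR} to compare the two samplers is false \cite{LL,desa}. We know of no earlier result locating the mean-square edge of reshuffled SGD for general kernel data.

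We prove the following:
\begin{itemize}
\item With independent batches, the norm $\K_*$ of an explicit $D\times D$ matrix decides stability, with or without momentum (Theorem \ref{thm:exact}).
\item $\K$ never exceeds $\K_*$. We bound their ratio sharply, both in terms of $D$ and in terms of the spectrum (Theorem \ref{thm:compare}).
\item At fixed batch size, in two large-dataset regimes, \emph{reshuffled} SGD is stable below $\K_*=1$ and, if the NTK is not too close to singular, unstable above it (Theorem \ref{thm:rr}). No constant factor is lost on either side.
\end{itemize}
The last item is the main result. We end with its limitations, and give all proofs in the appendices.

\section{The exact stochastic edge of stability}

\subsection{Linearized model and stability}

Let $J\neq0$ be a $D\times P$ Jacobian with rows $J_i$, and let $\Theta=JJ^\top/D$ be the NTK. Write $\lambda_\alpha$ for its positive eigenvalues, and let the columns of $V$ be corresponding orthonormal eigenvectors. The smallest of all $D$ eigenvalues is $\lambda_{\min}$. Under MSE loss, with learning rate $\eta$, batch size $1\le B<D$ and momentum $\mu\in[0,1)$, the residuals obey
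\begin{equation}
z_{t+1}=z_t-\frac{\eta}{B}JJ^\top P_tz_t+\mu(z_t-z_{t-1}).
\label{eq:model}
\end{equation}
Here $P_t$ is the coordinate projection onto batch $t$. We call SGD \emph{stable} if $\E|z_t|^2\to0$ for all initial conditions in the range of $\Theta$, and \emph{unstable} otherwise. In this section the batches are independent uniform subsets of size $B$.

\subsection{Exact noise kernel norm}

Set $x_\alpha=\eta\lambda_\alpha$ and $p=\frac{D-B}{B(D-1)}$. For $\eta\lambda_{\max}<2(1+\mu)$ define
\begin{equation}
L_{\alpha\beta}=(1-\mu)(x_\alpha+x_\beta)-\Big(\frac{1-\mu}{1+\mu}-p\Big)x_\alpha x_\beta+\frac{\mu(x_\alpha-x_\beta)^2}{1-\mu^2},
\qquad W_{\alpha\beta}=\frac{pD\,x_\alpha x_\beta}{L_{\alpha\beta}}.
\end{equation}
The \emph{exact noise kernel} and its norm are
\begin{equation}
N_{ij}=\sum_{\alpha,\beta}W_{\alpha\beta}V_{i\alpha}V_{j\alpha}V_{i\beta}V_{j\beta},\qquad \K_*=\|N\|.
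\label{eq:N}
\end{equation}
In Appendix \ref{app:exact} we prove:

\begin{theorem}\label{thm:exact}
SGD with independent batches is stable if and only if $\eta\lambda_{\max}<2(1+\mu)$ and $\K_*<1$. The matrix $N$ is positive semidefinite (PSD) and has non-negative entries. Equivalently, SGD is stable if and only if $\eta<\eta_*$, where
\begin{equation}
\frac{2(1-\mu)}{\eta_*}=\max_{X}\frac{\frac pD\sum_i(J_i^\top XJ_i)^2+\big(\frac{1-\mu}{1+\mu}-p\big)\tr(HXHX)-\frac{\mu}{1-\mu^2}\|HX-XH\|_F^2}{\tr(XHX)}.
\label{eq:eta}
\end{equation}
Here $H=J^\top J/D$, and $X\ne0$ ranges over symmetric matrices on the range of $H$.
\end{theorem}

At $\mu=0$, Equation \ref{eq:eta} is the known threshold of \cite{jain,MM}. The proof begins with the mean-square small gain argument of control theory \cite{LS}, which also underlies \cite{sharma}. What we add is the explicit kernel for arbitrary data and momentum. Equation \ref{eq:eta} shows, for example, that $\eta_*/(1-\mu)$ is non-decreasing in $\mu$ on every dataset.

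\subsection{Accuracy of $\K$}

Let $N^\circ$ keep only the terms $\alpha=\beta$ in Equation \ref{eq:N}, and set $\K=\|N^\circ\|$. At $\mu=0$ this is the noise kernel norm of \cite{AP}. We also define
\begin{equation}
r_i=\sum_\alpha W_{\alpha\alpha}V_{i\alpha}^2,\qquad
\Omega_{\alpha\beta}=\frac{\sqrt{L_{\alpha\alpha}L_{\beta\beta}}}{L_{\alpha\beta}},\qquad \Gamma=\|\Omega\|.
\end{equation}
The number $r_i$ is the noise gain of datapoint $i$. At $\mu=0$ its average is $p\sum_\alpha x_\alpha/(2-(1-p)x_\alpha)$, a finite-batch form of the high-dimensional estimator of \cite{paquette,AP}. The constant $\Gamma$ does not involve the eigenvectors. In Appendix \ref{app:compare} we prove:

\begin{theorem}\label{thm:compare}
If $\eta\lambda_{\max}<2(1+\mu)$, then
\begin{equation}
\frac1D\sum_ir_i\le\K\le\K_*\le\min\Big\{\max_ir_i,\ \frac{1+\sqrt D}{2}\,\K,\ \Gamma\K\Big\}.
\end{equation}
The factor $(1+\sqrt D)/2$ is attained whenever $D$ is a power of $4$. For any fixed list of positive eigenvalues and fixed $\eta,B,\mu$, there are eigenvectors for which $\K_*/(\Gamma\K)\to1$ as $D\to\infty$.
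\end{theorem}

Thus $\K\ge1$ always implies that the true dynamics are unstable. On the other hand, at $B=1$ and $\mu=0$ both norms are linear in $\eta$, so $\K$ can overestimate the critical learning rate by the full factor $(1+\sqrt D)/2$. Large momentum repairs the approximation. For a fixed simple spectrum and $\eta/(1-\mu)$ bounded below, the last term of $L_{\alpha\beta}$ gives $\Gamma=1+O(1-\mu)$.

\section{Random reshuffling}

Now let $\mu=0$ and $D=nB$. Each epoch cuts a fresh uniform permutation of the data into $n$ batches. Within an epoch the residuals depend on which datapoints remain, so the covariance no longer has a closed one-step recursion.

\subsection{Two large-dataset regimes}

We fix $B$ and consider a sequence of problems with $D\to\infty$. The quantities $P$, $J$ and $\eta$ may vary arbitrarily, subject to
\begin{equation}
\eta\lambda_{\max}<2,\qquad \sup_D\ \eta\max_i|J_i|^2<\infty.
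\label{eq:standing}
\end{equation}
We call the sequence \emph{tight} if slow modes carry a vanishing part of each diagonal entry of the NTK:
\begin{equation}
\lim_{\delta\to0}\ \limsup_{D\to\infty}\ \max_i\ D\sum_{\alpha:\,x_\alpha\le\delta}x_\alpha V_{i\alpha}^2=0.
\end{equation}
This is the regime of kernel regression. At fixed $\eta$ it holds almost surely for any continuous PSD kernel on a compact metric space, with i.i.d.\ inputs from any distribution (Appendix \ref{app:examples}).

We call the sequence \emph{flat} if $\max_ir_i-\min_ir_i\to0$. This covers kernels invariant under a transitive group of permutations of the data, and rows of equal norm with $\eta\lambda_{\max}\to0$. By Theorem \ref{thm:compare}, in a flat sequence $\K$, $\K_*$ and all the $r_i$ agree up to $o(1)$.

\subsection{The edge under reshuffling}

In Appendix \ref{app:rr} we prove:

\begin{theorem}\label{thm:rr}
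Under Equation \ref{eq:standing}, the following hold for reshuffled SGD and all sufficiently large $D$.
\begin{enumerate}
\item[(a)] Let the sequence be tight. If $\limsup\K_*<1$, SGD is stable. If $\liminf\K_*>1$ and $\eta\lambda_{\min}\ge e^{-o(D)}$, it is unstable.
\item[(b)] Let the sequence be arbitrary. If $\limsup\max_ir_i<1$, SGD is stable. If $\liminf\min_ir_i>1$ and $\liminf\eta D\lambda_{\min}>0$, it is unstable.
\end{enumerate}
In particular, a flat sequence with $\liminf\eta D\lambda_{\min}>0$ has its edge at $\K=1$.
\end{theorem}

The eigenvalue condition in (a) is mild. It holds, for example, for the Laplace kernel on a cube with a bounded input density.

Part (b) gives a simple rule, because $r_i\le p\eta|J_i|^2/(2-(1-p)\eta\lambda_{\max})$. For each $B$ and $\eps>0$ there is a $D_0$ such that reshuffled SGD is stable on \emph{every} dataset with $D\ge D_0$ and
\begin{equation}
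\eta\Big[\Big(1-\frac1B\Big)\lambda_{\max}+\frac1B\max_i|J_i|^2\Big]\le2-\eps .
\label{eq:rule}
\end{equation}
If the longest row occurs $B$ times, a worst-batch condition requires $\eta\max_i|J_i|^2\le2$. Equation \ref{eq:rule} can allow learning rates almost $B$ times larger.

Some hypotheses are needed on both sides. There are arbitrarily large datasets with a fixed value $\K_*<1$ on which reshuffling is unstable. There are also tight sequences with singular NTK and a fixed value $\K_*>1$ on which it converges in one epoch (Appendix \ref{app:examples}).

The stability proof uses a Lyapunov function built from the data not yet visited. It decreases in expectation while those data resemble the whole dataset. We then show that the rest of the epoch, including rare orderings with large growth, costs a vanishing fraction of this decrease. For instability, we show that the residuals grow in the middle of the epoch, and that a nonsingular NTK keeps the remaining batches from undoing the growth.

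\section{Discussion}

The S-EOS is governed by a $D\times D$ kernel even when the eigenmodes are correlated. In the two regimes above, the same kernel governs training in shuffled epochs. The norm $\K$ of \cite{AP} is a rigorous lower bound on $\K_*$, and is accurate when the datapoints have similar noise gains or when $\Gamma$ is near $1$.

Theorem \ref{thm:rr} is asymptotic. It fixes $B$, excludes momentum, and gives no practical value of $D_0$. For sequences that are neither tight nor flat, its two conditions leave a gap. All of our results concern second moments of the linearized model, and we report no experiments. The most useful extension would let the batch size grow with the dataset.

\appendix

\section{Independent batches}

\subsection{Averaging lemma}

We work in the row space of $J$, where $z=J\theta$ determines $\theta$. Put
\[
n=D/B,\qquad a_i=\sqrt{\eta/B}\,J_i,\qquad h=\frac1n\sum_ia_ia_i^\top=\eta H,\qquad \hh_t=\sum_{i\in\text{batch }t}a_ia_i^\top .
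\]
Equation \ref{eq:model} becomes $\theta_{t+1}=(I-\hh_t)\theta_t+\mu(\theta_t-\theta_{t-1})$. The matrix $h$ is positive definite with eigenvalues $x_\alpha$. In its eigenbasis, $a_i$ has coordinates $\sqrt{nx_\alpha}\,V_{i\alpha}$. Symmetric matrices carry the Frobenius inner product, and $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{lem:ave}
Let $\hh$ come from a uniform batch in a set $R$ of $mB>B$ datapoints. Put $h_R=\frac1m\sum_{i\in R}a_ia_i^\top$ and $p_m=\frac{m-1}{mB-1}$, so that $p_n=p$. Then $\E\hh=h_R$ and
\[
\E[\hh X\hh]=(1-p_m)h_RXh_R+\frac{p_mB}{m}\sum_{i\in R}(a_i^\top Xa_i)\,a_ia_i^\top .
\]
\end{lemma}
\begin{proof}
This is the standard computation also used in \cite{AP}. A point is selected with probability $1/m$, and two distinct points with probability $(1-p_m)/m^2$. The difference of these numbers is $p_mB/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

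\emph{Mean dynamics.} A mode with eigenvalue $x>0$ has characteristic polynomial $\zeta^2-a\zeta+\mu$, where $a=1+\mu-x$. Its roots lie in the open unit disc exactly when $x<2(1+\mu)$. This condition is necessary for stability, and we assume it.

Let $g_{t+1}(x)=ag_t(x)-\mu g_{t-1}(x)$, with $g_0=1$ and $g_{-1}=0$. For two modes with roots $\zeta_i$ and $\zeta_j'$, summing geometric series gives
\[
F(x,x'):=\sum_{t\ge0}g_t(x)g_t(x')=\frac{1-\mu^2}{\prod_{i,j}(1-\zeta_i\zeta'_j)}
=\frac{1-\mu^2}{\mu(a-a')^2+(1-\mu)^2\big((1+\mu)^2-aa'\big)} .
\]
Repeated roots follow by continuity. Since $|a|,|a'|<1+\mu$, we have $F>0$. Substitution gives $L_{\alpha\beta}=1/F(x_\alpha,x_\beta)+px_\alpha x_\beta>0$.

\emph{Second moments.} Let $\cF$ and $\cL$ multiply the entries of a matrix, in the eigenbasis of $h$, by $F(x_\alpha,x_\beta)$ and $L_{\alpha\beta}$. Both operators are positive definite. For $u\in\mathbb R^D$ put $\cA u=\sqrt{pB/n}\sum_iu_ia_ia_i^\top$. Then $N=\cA^*\cL^{-1}\cA$, so $N$ is PSD. By Lemma \ref{lem:ave},
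\[
\Phi(X):=\E[(\hh-h)X(\hh-h)]=\cA\cA^*X-p\,hXh .
\]
With $\bar\theta_t=\E\theta_t$ we have $\theta_t=\bar\theta_t-\sum_{s<t}g_{t-1-s}(h)(\hh_s-h)\theta_s$. The summands are martingale differences in $s$. Hence $\Sigma_t=\E\theta_t\theta_t^\top$ satisfies
\[
\Sigma_t=\bar\theta_t\bar\theta_t^\top+\sum_{s<t}g_{t-1-s}(h)\Phi(\Sigma_s)g_{t-1-s}(h),
\qquad
\sum_t\Sigma_t=\sum_{j\ge0}(\cF\Phi)^j\Big(\sum_t\bar\theta_t\bar\theta_t^\top\Big).
\]
The second identity rearranges PSD terms. The second moment of $(\theta_t,\theta_{t-1})$ follows a finite-dimensional linear recursion, so stability is equivalent to convergence of this sum for all initial conditions. The map $\cF\Phi$ preserves the PSD cone, and $\sum_t\bar\theta_t\bar\theta_t^\top\succeq\theta_0\theta_0^\top$. Stability therefore holds exactly when $\cF\Phi$ has spectral radius below $1$.

The spectral radius of a map preserving a proper cone is an eigenvalue \cite[Ch.~1]{BP}. Here it is the top eigenvalue of the self-adjoint map $\cF^{1/2}\Phi\cF^{1/2}$. So stability is equivalent to each of
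\[
\Phi\prec\cF^{-1},\qquad \cA\cA^*\prec\cL,\qquad \|N\|<1 .
\]
Writing out $\langle X,\cA\cA^*X\rangle<\langle X,\cL X\rangle$ gives $\eta<\eta_*$. The projection onto a top eigenvector of $H$ shows that the maximum in Equation \ref{eq:eta} is at least $\frac{1-\mu}{1+\mu}\lambda_{\max}$. Thus $\eta<\eta_*$ also implies the mean condition.

\emph{Non-negative entries.} Write $L_{\alpha\beta}=b_\alpha+b_\beta-cx_\alpha x_\beta$, where $b_\alpha=(1-\mu)x_\alpha+\frac{\mu x_\alpha^2}{1-\mu^2}$ and $c=\frac{1+\mu^2}{1-\mu^2}-p\ge0$. Then
\[
1/L_{\alpha\beta}=\int_0^\infty e^{-tb_\alpha}e^{-tb_\beta}e^{tcx_\alpha x_\beta}\,dt .
\]
Expanding the last exponential shows that $W$ is PSD. Each $N_{ij}$ is a quadratic form of $W$, so $N_{ij}\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:compare}}\label{app:compare}

With $Q_{i\alpha}=V_{i\alpha}^2$ we have $N^\circ=Q\diag(W)Q^\top$. At $\mu=0$, on the positive modes, the matrix defining the norm in \cite[Theorem 2.1]{AP} is similar to $\diag(W)Q^\top Q$. So the two definitions of $\K$ agree.

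\emph{Inequalities.} Let $v_\alpha$ be the columns of $V$, and let $\circ$ be the entrywise product. Then
\[
N=\sum_{\alpha,\beta}W_{\alpha\beta}(v_\alpha\circ v_\beta)(v_\alpha\circ v_\beta)^\top\succeq N^\circ\succeq0,\qquad N\one=N^\circ\one=r .
\]
As $N$ has non-negative entries, this gives $\frac1D\sum r_i\le\K\le\K_*\le\max r_i$. Next, $W\preceq\Gamma\diag(W)$ gives $0\le N_{ij}\le\Gamma N^\circ_{ij}$, and so $\K_*\le\Gamma\K$. Finally $|r|^2=|N^\circ\one|^2\le\K\,\one^\top N^\circ\one=\K\sum_jr_j$. The symmetric part of $e_i\one^\top$ has top eigenvalue $(1+\sqrt D)/2$, so
\[
r_i\sum_jr_j\le\frac{1+\sqrt D}2|r|^2\le\frac{1+\sqrt D}2\,\K\sum_jr_j .
\]

\emph{Sharpness in $D$.} Let $D=m^2$ with $m$ a power of $2$, and take an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Keep its first row. Replace every other row by $m+1$ copies scaled by $(m+1)^{-1/2}$. Use the result as $V$, with $m$ equal eigenvalues, so that all $W_{\alpha\beta}$ have one value $w$. Then $N_{11}=w=\max r_i$, and $\K_*=w$. The columns of $Q$ coincide and have squared norm $\frac{2}{m(m+1)}$. Hence $\K=2w/(m+1)$. By continuity, nearby simple spectra give nearly the same ratio.

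\emph{Sharpness in $\Gamma$.} As $D\to\infty$, $W/D$ tends to a matrix $\tilde W$ with positive entries. By Perron--Frobenius, $y^\top\tilde Wy/\sum_\alpha\tilde W_{\alpha\alpha}y_\alpha^2$ attains its maximum, $\lim\Gamma$, at a positive vector $y$. Scale $y$ so that $\sum y_\alpha<1$, and let the first row of $V$ be $u^\top=(\sqrt{y_\alpha})_\alpha$. For the other rows, take a matrix with orthonormal columns and entries $O(D^{-1/2})$, multiplied by $(I-uu^\top)^{1/2}$. Then $|v_\alpha\circ v_\beta-\sqrt{y_\alpha y_\beta}\,e_1|\to0$. So $\K_*/D\to y^\top\tilde Wy$ and $\K/D\to\sum\tilde W_{\alpha\alpha}y_\alpha^2$. \qed

\section{Reshuffled batches}\label{app:rr}

\subsection{A general stability condition}

Now $\mu=0$, $\|h\|<2$ and $n\ge2$ is an integer. Put $q=1-p\le1-\frac1{2B}$ and
\[
\psi(x)=\frac{x}{1-qx/2},\qquad f_t(x)=\frac{e^{-t\psi(x)}}{1-qx/2},\qquad
N^{(T)}_{ij}=\frac{pB}{n}\int_0^T\big(a_i^\top f_t(h)a_j\big)^2dt .
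\]
Since $\int_0^\infty f_t(x)f_t(x')\,dt=1/(x+x'-qxx')$, we have $N^{(\infty)}=N$. The row sums satisfy
\begin{equation}
r_i=pB\,a_i^\top(2-qh)^{-1}a_i,\qquad r_i-(N^{(T)}\one)_i=pB\,a_i^\top(2-qh)^{-1}e^{-2T\psi(h)}a_i .
\label{eq:rows}
\end{equation}
Both stability claims of Theorem \ref{thm:rr} will follow from one statement.

\begin{proposition}\label{prop:cert}
Suppose $|a_i|^2\le A$ for all $i$, and that some $v\in[0,1]^D$ satisfies
\begin{equation}
\rho_i:=r_i+v_i-(N^{(T)}v)_i\le1-\eps\quad\text{for all }i.
\label{eq:cert}
\end{equation}
If $D\ge D_0(B,A,\eps,T)$, then reshuffled SGD is stable.
\end{proposition}

Since $N^{(T)}v\le r$, Equation \ref{eq:cert} forces $v_i\le1-\eps$. Below, positive constants $c,C$ depend only on $B,A,\eps,T$. Any further dependence is shown by a subscript.

\subsection{Lyapunov function of the remaining data}

For a set $R$ of $mB$ points define
\[
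h_R^v=\frac1m\sum_{i\in R}v_ia_ia_i^\top,\qquad \ell_R(\theta)=\theta^\top h_R\theta,\qquad
M_R=(2-qh_R)^{-1}-\int_0^Tf_t(h_R)\,h_R^v\,f_t(h_R)\,dt .
\]
We drop the subscript for the full dataset. Let $\dev(R)$ be the Frobenius distance between the pairs $(h_R,h_R^v)$ and $(h,h^v)$. Fix a small $\gamma>0$, to be chosen later. Call $R$ \emph{good} if $m\ge1/\gamma$ and $\dev(R)\le\gamma$. Call it \emph{admissible} if it is good, or arises from a good set by deleting one batch.

Deleting a batch from $R$ leaves a set $R'$ with
\begin{equation}
h_{R'}-h_R=\frac{h_R-\hh}{m-1},
\label{eq:incr}
\end{equation}
and likewise for $h_R^v$. So admissible sets have $\dev(R)\le C\gamma$. For small $\gamma$ they satisfy $\|h_R\|\le2+\frac1{4B}$. We write $\hb=h_R+\hh$ and $\theta'=\theta-\hh\theta$, where the batch is uniform in $R$.

\begin{lemma}\label{lem:drift}
Let $v\in[0,1-\eps]^D$, let $\gamma$ be small, and let $R$ be admissible.
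\begin{enumerate}
\item[(i)] $\frac\eps2I\preceq M_R\preceq CI$, and $\pm(M_R-\frac12I)\preceq Ch_R$.
\item[(ii)] If $R$ is good, then $\pm(M_{R'}-M_R)\preceq C\gamma\hb$.
\item[(iii)] $\E[\theta'^\top M_R\theta']-\theta^\top M_R\theta\le\frac1m\sum_{i\in R}(\rho_i-1)(a_i^\top\theta)^2+C\gamma\ell_R(\theta)$. If $v=0$, the reverse inequality holds with $-C\gamma$ in place of $C\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $h_R^v\preceq(1-\eps)h_R$. So the integral in $M_R$ lies between $0$ and $(1-\eps)(2-qh_R)^{-1}$, which proves the first claim.

On the complex disc $|x|\le2+\frac1{2B}$ we have $|1-qx/2|\ge\frac1{4B}$. By Cauchy's estimates, $M_R-\frac12I$ is a sum of words $h_R^j$ (with $j\ge1$) and $h_R^jh_R^vh_R^{j'}$, where a word of length $l$ has coefficient at most $C(2+\frac1{2B})^{-l}$ in absolute value. Each letter has norm at most $2+\frac1{4B}$, so all the following sums over words converge.

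If $\pm Y\preceq\kappa Z$ with $Z$ PSD, then $|Yu|^2\le\kappa^2\|Z\|\,u^\top Zu$. Apply this to the first and last letters of each word of length at least two, with $Z=h_R$. Words of length one are bounded directly. This completes (i).

For (ii), telescope each word, changing one letter at a time. Every unchanged letter satisfies $0\preceq Y\preceq2\hb$. By Equation \ref{eq:incr}, the difference satisfies $\pm Y\preceq\frac2m\hb$ and $\|Y\|\le C/m$. The same estimate with $Z=\hb$ proves (ii). Telescoping also gives $\|M_R-M\|\le C\gamma$.

For (iii), a computation in the eigenbasis of $h_R$ gives
\[
h_RM_R+M_Rh_R-qh_RM_Rh_R=h_R-h_R^v+e^{-T\psi(h_R)}h_R^ve^{-T\psi(h_R)} .
\]
The last term is PSD, and vanishes if $v=0$. Now apply Lemma \ref{lem:ave}. Both $p_m$ and $p$ are within $1/m$ of $1/B$. Also $pB\,a_i^\top Ma_i=r_i-(N^{(T)}v)_i$, so $a_i^\top M_Ra_i=\rho_i-v_i+O(\gamma)$.
\end{proof}

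For a center $\phi$, let $\cV^\phi=(\theta-\phi)^\top M_R(\theta-\phi)$. Its change in one step from a good set is
\[
\Delta\cV^\phi=\big(\theta'^\top M_R\theta'-\theta^\top M_R\theta\big)+2\phi^\top M_R\hh\theta+(\theta'-\phi)^\top(M_{R'}-M_R)(\theta'-\phi).
\]
By (i), $|u^\top M_R\hh\theta|^2\le C(u^\top\hb u)(\theta^\top\hb\theta)$ for every $u$. Also $\theta'^\top\hb\theta'\le C\theta^\top\hb\theta$ and $\E\hb=2h_R$. It follows that
\begin{align}
|\Delta\cV^\phi|&\le C(\theta^\top\hb\theta+\phi^\top\hb\phi),\label{eq:jump}\\
\E\Delta\cV^\phi&\le-\tfrac\eps2\ell_R(\theta)+C\ell_R(\phi)\qquad\text{if Equation \ref{eq:cert} holds.}\label{eq:drift}
\end{align}

\subsection{The cost of finishing an epoch}

The next lemma compares blocks of a permutation with independent blocks. It adapts the device of revealing choices in random order from the entropy proof of Bregman's theorem \cite{radha}.

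\begin{lemma}\label{lem:blocks}
Cut a uniform ordering of a set of $\nu b$ elements into $\nu\ge b^2$ consecutive blocks of length $b$. Let $f$ map ordered $b$-tuples of distinct elements to $[1,F]$, with mean $\bar f$. Then
\[
Z:=\E\prod_{\text{blocks}}f\le(2\bar f)^{\nu}(e\nu)^{Fb^2}.
\]
\end{lemma}
\begin{proof}
Let $\bar f_j$ be the mean of $f$ over tuples from the union of the last $j$ blocks. Revealing the blocks in order shows that $\prod f/\prod_j\bar f_j$ has expectation $1$. Let $\mathbb Q$ be the law with density $\prod f/Z$. Two applications of Jensen's inequality give
\[
1=Z\,\E_{\mathbb Q}\prod_j\bar f_j^{-1}\ge Z\exp\Big(-\sum_j\E_{\mathbb Q}\log\bar f_j\Big)\ge Z\prod_j(\E_{\mathbb Q}\bar f_j)^{-1}.
\]
The density is symmetric in the blocks. So under $\mathbb Q$, given the collection of blocks, their order is uniform. Fix the collection, and draw a tuple from the last $j$ blocks. Two of its entries share a block with probability at most $b^2/(2j)$. Conditional on no such pair, the tuple is uniform among all tuples with entries in distinct blocks. These form at least half of all tuples, because $\nu\ge b^2$. Hence $\E_{\mathbb Q}\bar f_j\le2\bar f+Fb^2/j$. Multiply over $j$ and use $\bar f\ge1$.
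\end{proof}

\begin{lemma}\label{lem:finish}
Assume Equation \ref{eq:cert}. Start from $\theta_0$ and run through an admissible set $R$ of $m$ batches in uniform order. For every $\sigma>0$,
\[
\E|\theta_m-\theta_0|^2+\E\big(|\theta_m|^2-|\theta_0|^2\big)_+\le C_\sigma e^{\sigma m}\ell_R(\theta_0).
\]
\end{lemma}
\begin{proof}
For any sequence of batches, the products $U_t=(I-\hh_{t-1})\cdots(I-\hh_0)$ satisfy
\begin{equation}
U_t^\top U_t\preceq I+C\sum_{s<t}U_s^\top\hh_sU_s .
\label{eq:energy}
\end{equation}
First take independent batches from $R$. Lemma \ref{lem:drift}(i) and (iii) give $\E U_t^\top U_t\preceq CI$. Reversing the order gives $\E U_tU_t^\top\preceq CI$. Since $\tr h_R\le C$, Equation \ref{eq:energy} yields $\E\max(1,\|U_k\|^2)\le Ck$ for every $k\ge1$.

Now return to the uniform ordering. Fix $k$, condition on the last $m \bmod k$ batches, and group the others into blocks of $k$ batches. Let $f\le C^k$ be the maximum of $1$ and the squared norm of a block's product. A uniform block has the law of $k$ independent batches, conditioned to be disjoint and to avoid the final batches. For $m\ge C_k$ this event has probability at least $1/2$, so $\bar f\le Ck$.

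Let $\Xi\ge1$ be the largest norm of a product of consecutive steps. Then $\Xi^2\le C^k\prod f$. Lemma \ref{lem:blocks} gives $\log\E\Xi^2\le\frac mk\log(Ck)+C_k\log(2m)$. For $m<C_k$ this bound is trivial. Taking $k$ large shows that $\E\Xi^2\le C_\sigma e^{\sigma m/2}$.

Finally, $\theta_t-\theta_0$ is a sum of the vectors $-\hh_s\theta_0$, $s<t$, each multiplied by a product of consecutive steps. Since $\sum_s\hh_s=mh_R$, we get $|\theta_t-\theta_0|^2\le Cm^2\Xi^2\ell_R(\theta_0)$. Equation \ref{eq:energy} then gives $|\theta_m|^2-|\theta_0|^2\le Cm^3\Xi^2\ell_R(\theta_0)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}

Consider one epoch, with $n\ge1/\gamma$, from a fixed $\theta_0\ne0$. Let $R_t$ be the unvisited set after $t$ steps. Let $\tau$ be the first time it is not good, so that $1\le\tau<n$ and $R_\tau$ is admissible.

By Equation \ref{eq:incr}, the pair $(h_{R_t},h^v_{R_t})$, $t<n$, is a martingale with increments at most $C/(n-t)$. A Hilbert space martingale with increments bounded by $b_t$ moves a distance $\gamma$ with probability at most $2\exp(-\gamma^2/(2\sum b_t^2))$ \cite[Theorem 3.5]{pinelis}. Therefore
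\begin{equation}
\mathbb P(n-\tau=m)\le C_\gamma e^{-c_\gamma m}.
\label{eq:tail}
\end{equation}
We also have the deterministic bound $\dev(R_t)\le Ct/n$. Put
\[
\ell_t=\ell_{R_t}(\theta_t),\qquad \lb_t=\E[\ell_t;\,t<\tau],\qquad S=\sum_t\lb_t\ge\ell_0,
\]
with $\lb_n=0$. Equation \ref{eq:drift} with $\phi=0$ gives
\begin{equation}
\E\cV^0_\tau\le\theta_0^\top M\theta_0-\tfrac\eps2S .
\label{eq:gain}
\end{equation}
We will show that every later cost is a small fraction of $S$.

\paragraph{Step 1: little of $S$ comes from the end of the epoch.}
We use an earlier iterate as the center, as in last-iterate analyses \cite{SZ,attia}. On $\{s<\tau\}$, sum Equation \ref{eq:drift} with $\phi=\theta_s$. Since $h_{R_t}$ is a martingale, for $s\le t\le n$ we get
\begin{equation}
\E|\theta_{t\wedge\tau}-\theta_{s\wedge\tau}|^2+\sum_{u=s}^{t-1}\lb_u\le C(t-s)\lb_s .
\label{eq:center}
\end{equation}
For $S_m=\sum_{u\ge n-m}\lb_u$, this gives $S_m\le Cm(S_m-S_{m-1})$. Hence $S_{m-1}\le(1-\frac1{Cm})S_m$, and so $S_m\le C(m/n)^{c_0}S$ for a constant $c_0\in(0,1]$. One step multiplies the conditional mean of $\ell_t$ by at most $C$. Consequently
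\begin{equation}
\E[\ell_\tau;\,n-\tau=m]\le C\lb_{n-m-1}\le C(m/n)^{c_0}S .
\label{eq:first}
\end{equation}

\paragraph{Step 2: early stopping is negligible.}
Let $Z_t=\cV_t^{\theta_0}+n^2\ell_0$. We have $\theta_0^\top\hb\theta_0\le2n\ell_0$ and $\theta_t^\top\hb\theta_t\le CZ_t$. For $t<\tau$, conditionally on the past, Equations \ref{eq:jump} and \ref{eq:drift} give
\[
\E\Delta Z_t\le-\tfrac\eps2\ell_t+Cn\ell_0,\qquad \E(\Delta Z_t)^2\le CZ_t(\ell_t+n\ell_0).
\]
For $x\ge-1$ and $\kappa\in(0,1)$ we have $(1+x)^{1+\kappa}\le1+(1+\kappa)x+\kappa x^2$. For a small constant $\kappa$, the conditional mean of $Z_{t+1}^{1+\kappa}$ is therefore at most $(1+C/n)Z_t^{1+\kappa}$. Thus $\E Z_\tau^{1+\kappa}\le C(n^2\ell_0)^{1+\kappa}$. Since $\ell_\tau\le CZ_\tau$, H\"older's inequality and Equation \ref{eq:tail} give
\[
\E[\ell_\tau;\,n-\tau=m]\le C_\gamma n^2e^{-c_\gamma m}S .
\]
Take the geometric mean of this bound, with weight $c_0/8$, and Equation \ref{eq:first}. Summing over $m$, we find $\sigma>0$, independent of $n$, such that
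\begin{equation}
\E\big[e^{\sigma(n-\tau)}\ell_\tau\big]\le C_\gamma n^{-c_0/2}S .
\label{eq:stop}
\end{equation}

\paragraph{Step 3: the full loss at time $\tau$ is small.}
For a random vector write $\|u\|_h^2=\E[u^\top hu]$. Fix $s\le t\le n$, and put $u=\theta_{t\wedge\tau}-\theta_{s\wedge\tau}$, which vanishes unless $s<\tau$. We have $h\preceq h_{R_{t\wedge\tau}}+C\min(t/n,\gamma)I$. Optional stopping gives $\E[\ell_{R_{t\wedge\tau}}(\theta_s);\,s<\tau]=\lb_s$. Together with Equation \ref{eq:center}, this yields
\begin{equation}
\|u\|_h^2\le2(\lb_s+\lb_t+\E\ell_\tau)+C\min(t/n,\gamma)\,t\,\lb_s .
\label{eq:link}
\end{equation}
Let $j_0=\lfloor\frac13\log_2n\rfloor$ and $j_1=\lfloor\log_2n\rfloor$. For $j_0\le j<j_1$, choose a deterministic $s_j\in[2^j,2^{j+1})$ with $\lb_{s_j}\le2^{-j}S$. Set $s_{j_1}=n$.

For large $n$, the time $s=s_{j_0}$ surely precedes $\tau$, and $h\preceq h_{R_s}+\frac1n\sum_{t<s}\hh_t$. For $t<s$,
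\[
\theta_s^\top\hh_t\theta_s\le2\theta_t^\top\hh_t\theta_t+C|\theta_s-\theta_t|^2\le Cs\sum_{t'<s}\theta_{t'}^\top\hh_{t'}\theta_{t'} .
\]
So $\|\theta_s\|_h^2\le\lb_s+Cs^2S/n\le Cn^{-1/3}S$. Apply Equation \ref{eq:link} between consecutive $s_j$, and use the triangle inequality:
\[
\|\theta_\tau\|_h\le C\sqrt S\Big(n^{-1/6}+\sum_{j_0\le j<j_1}\sqrt{\min(2^j/n,\gamma)}\Big)+C\log n\,\sqrt{\E\ell_\tau}.
\]
By Equation \ref{eq:stop}, $\|\theta_\tau\|_h^2\le(C\gamma\log^2(1/\gamma)+o(1))S$. Here $o(1)$ tends to zero as $n\to\infty$ at fixed $\gamma$, uniformly in the data and in $\theta_0$.

\paragraph{Step 4: contraction over the epoch.}
Use Lemma \ref{lem:drift}(i) for the full set and for $R_\tau$, and apply Lemma \ref{lem:finish} at time $\tau$. With Equations \ref{eq:gain} and \ref{eq:stop},
\begin{align*}
\E[\theta_n^\top M\theta_n]&\le\tfrac12\E|\theta_n|^2+C\|\theta_n\|_h^2
\le\E\cV_\tau^0+C\|\theta_\tau\|_h^2+C_\sigma\E\big[e^{\sigma(n-\tau)}\ell_\tau\big]\\
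&\le\theta_0^\top M\theta_0-\big(\tfrac\eps2-C\gamma\log^2(1/\gamma)-o(1)\big)S .
\end{align*}
Choose $\gamma$ small, and then $n$ large. The decrease is then at least $\frac\eps4\theta_0^\top h\theta_0$. Both $h$ and $M$ are positive definite, and the epochs are independent, so the second moment at epoch ends decays geometrically. Growth within an epoch is at most $C^n$, which proves stability. \qed

\subsection{Proof of Theorem \ref{thm:rr}: stability}

For (b), apply Proposition \ref{prop:cert} with $v=0$ and $T=0$.

For (a), let $s(T)$ be the largest row sum of the entrywise non-negative matrix $N-N^{(T)}$. Equation \ref{eq:rows}, the bound $\psi(x)\ge x$, and tightness give
\begin{equation}
\lim_{T\to\infty}\limsup_{D\to\infty}s(T)=0 .
\label{eq:slow}
\end{equation}
Suppose $\K_*\le1-\eps_0$ for large $D$, and put $u=\sum_{j\ge0}N^j\one$. Then $u=\one+Nu\ge\one$ and $|u|\le\sqrt D/\eps_0$. Fix $T_0$ with $s(T_0)\le1/2$ for large $D$. The entries of $N^{(T_0)}$ are $O(T_0/D)$, so
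\[
\|u\|_\infty\le1+O(T_0/\eps_0)+\tfrac12\|u\|_\infty .
\]
Thus $\|u\|_\infty\le u_*$ for a constant $u_*$. Take $v=\one-u/u_*$, and fix $T$ with $s(T)\le1/(2u_*)$ for large $D$. Then
\[
\rho_i\le s(T)+1-\frac{u_i-(Nu)_i}{u_*}\le1-\frac1{2u_*},
\]
and Proposition \ref{prop:cert} applies. \qed

\subsection{Proof of Theorem \ref{thm:rr}: instability}

Suppose that reshuffled SGD is stable for infinitely many $D$, and pass to that subsequence. In both cases $\Theta$ is nonsingular, so the row space has dimension $D$. Let $g=n\eta\lambda_{\min}$ be the least eigenvalue of the Gram matrix of the $a_i$. Let $U_t$ be the product of the first $t$ steps of an epoch, and put $Y=\sum_{t<n}\tr(U_t^\top\hh_tU_t)$.

Reversing the permutation shows that $X\mapsto\E[U_nXU_n^\top]$ is self-adjoint. By stability its norm is below $1$, so $\E\|U_n\|_F^2\le D$. Each datapoint $i$ is used at exactly one time $t(i)$. Hence $I-U_n=\sum_ia_ia_i^\top U_{t(i)}$, and $\|I-U_n\|_F^2\ge gY$. Together with Equation \ref{eq:energy}, this gives
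\begin{equation}
\E Y\le4D/g,\qquad \|U_t\|^2\le1+CY,\qquad \|U_t\|_F^2\le D+CY .
\label{eq:apriori}
\end{equation}

\subsubsection{Tight sequences}

\emph{Growth with independent batches.} The one-step second moment operator for independent batches is
\[
\cT X=X-\cL X+\cA\cA^*X=(I-h)X(I-h)+\Phi(X).
\]
Since $\|N-N^{(T)}\|\le s(T)$, Equation \ref{eq:slow} gives a fixed $T$ with $\liminf\|N^{(T)}\|>1$. We have $\int_0^Tf_t(x_\alpha)f_t(x_\beta)\,dt\le\min(1/L_{\alpha\beta},C)$. Therefore
\[
N^{(T)}\preceq(1+C\delta)\,\cA^*(\cL+\delta)^{-1}\cA .
\]
For a small fixed $\delta>0$ and large $D$, it follows that $\|\cA^*(\cL+\delta)^{-1}\cA\|>1$. So $\cT$ has an eigenvalue above $1+\delta$.

\emph{An invariant cone.} We have $\|I-h\|\le1$, and $\Phi$ has Hilbert--Schmidt norm at most $\E\|\hh-h\|_F^2\le C$. By Weyl's inequality, at most $C/\delta^2$ eigenvalues of $\cT$ exceed $1+\delta/2$ in modulus. So some interval $(b,b+\omega)\subset(1+\delta/2,1+\delta)$ contains no such modulus, with $\omega>0$ independent of $D$. Split $X=X_++X_-$ into the spectral parts with moduli at least $b+\omega$ and at most $b$.

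Fix $k$ with $(1+\delta/2)^k\ge4$. Suppose $\|\cT'-\cT^k\|\le\omega/4$ and $\|X_-\|_F\le\|X_+\|_F$. Since $(b+\omega)^k\ge b^k+\omega$,
\begin{equation}
\|(\cT'X)_+\|_F\ge(b^k+\omega/2)\|X_+\|_F\ge\|(\cT'X)_-\|_F .
\label{eq:cone}
\end{equation}
Any product of $\nu$ such operators $\cT'$ therefore has norm at least $4^\nu$.

\emph{Transfer to a permutation.} Draw $\nu=\lfloor\sigma n/m_0\rfloor$ disjoint uniform groups of $m_0B$ points. From each group draw a uniform \emph{window} of $k$ disjoint batches. Together, the windows have the law of the first $\nu k$ batches of an epoch. Given the groups they are independent. Let $\cT_j$ be the second moment operator of window $j$, given its group.

If a window $w$ has product $U$, the pair $G(w)=(U-I,(U-I)\otimes(U-I))$ has Hilbert--Schmidt norm at most $C_k$. Let $G_j$ be its mean within group $j$. Let $\bar G$ be its mean for $k$ independent batches from the whole dataset. Then $\|\cT_j-\cT^k\|\le3\|G_j-\bar G\|_F$.

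Condition on the earlier groups, and draw two windows $w,w'$ from group $j$, independently given the group. They are disjoint with probability $1-O_k(1/m_0)$. In that case they form a uniform sequence of disjoint batches from the unused data. So their joint law is within total variation $O_k(1/m_0+\sigma+1/n)$ of $2k$ independent batches from the whole dataset. Hence
\[
\E\|G_j-\bar G\|_F^2=\E\langle G(w)-\bar G,G(w')-\bar G\rangle\le C_k(1/m_0+\sigma+1/n).
\]
Fix $m_0$ large and $\sigma$ small. For large $n$, each group then has $\|\cT_j-\cT^k\|\le\omega/4$ with conditional probability at least $1/2$. With probability at least $2^{-\nu}$ all groups do, and Equation \ref{eq:cone} gives
\[
\E\big[\|U_{\nu k}\|^2\mid\text{groups}\big]\ge\|\cT_\nu\cdots\cT_1\|\ge4^\nu .
\]
So $\E\|U_{\nu k}\|^2\ge2^\nu$, which is exponential in $D$. Equation \ref{eq:apriori} bounds the same quantity by $e^{o(D)}$, a contradiction. \qed

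\subsubsection{Noise gains above one}

Here $r_i\ge1+\eps$ and $g\ge\eps$ for a fixed $\eps\in(0,1)$. Take $v=0$, $T=0$ and a small fixed $\gamma$. Define $R_t$ and $\tau$ as before, so that Equation \ref{eq:tail} holds. Now put
\[
\cV_t=\tr(U_t^\top M_{R_t}U_t),\qquad \ell_t=\tr(U_t^\top h_{R_t}U_t).
\]
Apply Lemma \ref{lem:drift} and Equation \ref{eq:jump} to each column of $U_t$. For $t<\tau$, conditionally on the past, they give $\E\Delta\cV_t\ge\frac\eps2\ell_t$ and $\E(\Delta\cV_t)^2\le C\cV_t\ell_t$.

For $x\ge-1$ we have $(1+x)^{1-\kappa}\ge1+(1-\kappa)x-\kappa x^2$. Fix a small $\kappa>0$, and set
\[
y_t=\E\cV_{t\wedge\tau}^{1-\kappa}-(D/2)^{1-\kappa},\qquad w_t=\E[\cV_t^{-\kappa}\ell_t;\,t<\tau].
\]
Using $M\succeq I/2$ and Equation \ref{eq:apriori}, we obtain
\begin{equation}
y_0\ge0,\qquad y_{t+1}-y_t\ge cw_t,\qquad \E\cV_{t\wedge\tau}\le CD,\qquad y_t\le CD^{1-\kappa}.
\label{eq:sub}
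\end{equation}

For $i\in R_t$, the vector $U_t^\top a_i$ is $a_i$ plus a combination of visited points. Its squared norm is therefore at least $g$, and so $\ell_t\ge\eps$. Markov's inequality and Equation \ref{eq:tail} give $w_t\ge cD^{-\kappa}$ for $t\le n/2$. Thus $y_t\ge cD^{1-\kappa}$ for $t\ge n/2$.

The steps after time $t$ change only the component in the span of $\{a_i:i\in R_t\}$. The projection onto this span is at most $g^{-1}(n-t)h_{R_t}$. With Lemma \ref{lem:drift}(i), this gives $\frac12\|U_n\|_F^2\ge\cV_t-C(n-t)\ell_t$ on $\{t<\tau\}$. Hence, on that event,
\[
\big(\tfrac12\|U_n\|_F^2\big)^{1-\kappa}\ge\cV_t^{1-\kappa}-C(n-t)\cV_t^{-\kappa}\ell_t .
\]
By Jensen's inequality, the left side has mean at most $(D/2)^{1-\kappa}$. So
\[
y_t\le C(n-t)w_t+\E[\cV_\tau^{1-\kappa};\,\tau\le t].
\]
Fix $\sigma\in(0,1/2)$. For $t\le(1-\sigma)n$, the last term is $o(D^{1-\kappa})$, by H\"older's inequality and Equation \ref{eq:tail}. For large $n$ and $n/2\le t\le(1-\sigma)n$, we conclude that $y_{t+1}\ge(1+\frac c{n-t})y_t$. At the end of this range, $y_t\ge c\sigma^{-c}D^{1-\kappa}$, with $c$ independent of $\sigma$. For small $\sigma$ this contradicts Equation \ref{eq:sub}. \qed

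\subsection{Examples}\label{app:examples}

\paragraph{Continuous kernels are tight.}
Let $\varphi$ be the feature map of the kernel, and let $H_\infty=\E[\varphi\varphi^\top]$. On the support of the input law, $\varphi$ is continuous and orthogonal to the null space of $H_\infty$. By Dini's theorem, $\varphi^\top\delta(\delta+\eta H_\infty)^{-1}\varphi$ decreases to $0$ uniformly on the support as $\delta\to0$. By the law of large numbers, $\|H-H_\infty\|\to0$ almost surely. The spectral projection of $\eta H$ onto $[0,\delta]$ is at most $2\delta(\delta+\eta H)^{-1}$, which proves tightness.

For the Laplace kernel on a cube, $D\lambda_{\min}$ is at least a constant times a fixed power of the least distance between inputs \cite[Ch.~12]{wendland}. With a bounded density, that distance eventually exceeds $D^{-4}$, by Borel--Cantelli. So the eigenvalue condition in Theorem \ref{thm:rr}(a) holds almost surely.

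\paragraph{Reshuffling can be stable above the edge.}
Take $P=B=1$. Let three quarters of the points have $a_i^2=1$, and let the rest have $a_i^2=4$. The sequence is tight, $\eta\lambda_{\max}=7/4$, and $\K_*=\sum a_i^4/(2\sum a_i^2)=19/14$. Yet every epoch contains a factor $1-a_i^2=0$.

\paragraph{Reshuffling can be unstable below the edge.}
Take $B=1$, $a_1=\sqrt{2.07}\,e_1$ and $a_2=a_3=\sqrt{0.98}\,(e_1+e_2)$ in $\mathbb R^2$. Then $\|h\|\le\tr h<2$ and $r=(1.035,0.98,0.98)$. Evaluating the integral for $N$ gives
\[
N_{12}=N_{13}=\frac{(a_1^\top a_2)^2}{2\sum_i|a_i|^2}=\frac{2.0286}{11.98}.
\]
With $u=(1,0.895,0.895)$, these values give $Nu<u$ entrywise. So $\K_*<1$.

Under reshuffling, the $(1,1)$ entry of $U_3$ is $-1.028056$ with probability $2/3$, and $0.959972$ with probability $1/3$. Its second moment exceeds $1.01$. This is the Rayleigh quotient of the self-adjoint epoch operator at $e_1e_1^\top$, so reshuffling is unstable. At $B=1$, taking many mutually orthogonal copies of the dataset changes neither $\K_*$ nor this conclusion.

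\end{document}
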